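# SURFACE ESTIMATION AND VARIABLE SELECTION WITH LITTLE OR NO NOISE: THE LIMITS OF THE NONPARAMETRIC ORACLE PROPERTY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sparse smoothing spline ANOVA models are often fit to computer models whose output has little or no noise, yet their minimax theory holds the noise level fixed. We determine, up to constants, the minimax risk of the sparse additive model as a joint function of the sample size $n$, the number of predictors $p$, the sparsity $s$, and the noise level $\sigma\ge0$. The rate has four terms, two of which are absent from the classical formula. It is attained from uniform random samples by a procedure that uses only univariate smoothing, knows neither $\sigma$ nor $s$, and excludes all uninformative predictors with probability tending to one. Unless the noise is smaller than every power of $n$, no design chosen in advance does better. This gives a necessary and sufficient condition for the nonparametric oracle property. Without noise the condition is $\log p=O(s\log n)$, which can be far more restrictive than the condition with noise. Sequential design removes this restriction. For interactions of any fixed order, we establish the oracle property down to $\sigma=0$ when $p$ is polynomial in $n$, and show that it fails soon after.

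*Key words and phrases:* Computer experiments, minimax rate, oracle property, smoothing spline ANOVA, sparse additive model, variable selection.

## 1. Introduction

Suppose that $y_i=f(\boldsymbol x_i)+\varepsilon_i$, $i=1,\dots,n$, where $\boldsymbol x_i\in[0,1]^p$, the errors have scale $\sigma$, and $f$ is a constant plus at most $s$ smooth functional components. The COSSO (Lin and Zhang (2006)) selects and estimates such components simultaneously. Storlie, Bondell, Reich, and Zhang (2011) called a procedure *nonparametric oracle* (np-oracle) if it discards the uninformative components and estimates $f$ at the optimal rate. They proved this property for an adaptive COSSO in an additive model with a tensor product design, holding $p$ and the noise level fixed.

Much is now known for growing $p$; see Meier, van de Geer, and Bühlmann (2009), Huang, Horowitz, and Wei (2010), Koltchinskii and Yuan (2010), and Tan and Zhang (2019). For additive components of smoothness $m$ and fixed $\sigma>0$, Raskutti, Wainwright, and Yu (2012) showed that the minimax rate is

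$$s\Big\{\Big(\frac{\sigma^2}{n}\Big)^{2m/(2m+1)}+\frac{\sigma^2\log(p/s)}{n}\Big\}.\tag{1.1}$$

One of the applications of Storlie et al. (2011), however, is a computer model of fluid flow. For a deterministic model $\sigma=0$, and (1.1) vanishes although the risk does not. How accurately can the surface then be recovered, and does it still cost nothing not to know the informative predictors?

Existing results do not settle this. Tyagi and Vybíral (2019) recover sparse additive models from specially structured queries, assuming that the active components are sufficiently large. Weighted $\ell_1$ minimization (Rauhut and Ward (2016)) applies to random samples, but its guarantees require oversampling by the logarithm of the dictionary size and by further logarithms. Krieg (2019) obtains optimal noiseless rates in a known Hilbert space, and DeVore et al. (2025) obtain noise-dependent minimax rates for Besov classes. Neither involves selection.

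We show that, if $(s+\sigma^2)\log(np)\le n^{1-\eta}$ for a fixed $\eta>0$, the minimax risk of the additive model under uniform sampling has order

$$s\Big\{\Big(\frac{\sigma^2}{n}\Big)^{2m/(2m+1)}+\frac{\sigma^2\log p}{n}+\Big(\frac sn\Big)^{2m}+\Big(\frac{\log p}{n\log n}\Big)^{2m}\Big\}.\tag{1.2}$$

An oracle pays only the first and third terms. The fourth is a cost of selection that survives when the noise disappears. To see its origin, note that a component can be a bump of width $h$ and squared norm of order $h^{2m}$. About $nh$ observations meet the bump, and each carries information of order $\log n$, while naming the predictor takes $\log p$.

Section 2 defines the model and Section 3 the estimators. The results are in Section 4, computation is discussed in Section 5, and Section 6 lists open questions. All proofs are in the appendix.

## 2. Smoothing Spline ANOVA and the Oracle

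Fix an integer $m\ge1$, and write $\|\cdot\|$ for the $L_2$ norm under Lebesgue measure. Let $\mathcal H$ consist of the functions in the Sobolev space of order $m$ on $[0,1]$ that integrate to zero, with

$$\|g\|_{\mathcal H}^2=\sum_{v=1}^{m-1}\Big(\int g^{(v)}\Big)^2+\int (g^{(m)})^2 .$$

Periodicity is not assumed. Let $\mathcal B$ be the unit ball of $\mathcal H$. Poincaré's inequality gives $\|g\|\le\|g\|_{\mathcal H}$. The Sobolev embedding, rescaled to intervals of length $1/k$, gives

$$\|g\|_\infty^2\le Ck\big(\|g\|^2+k^{-2m}\|g\|_{\mathcal H}^2\big),\qquad k\ge1.\tag{2.1}$$

For $U\subset\{1,\dots,p\}$, let $\mathcal B_U$ be the unit ball of the tensor product $\mathcal H_U=\bigotimes_{j\in U}\mathcal H$. The sparse model of order $d$ is

$$\mathcal F_d(s)=\Big\{b+\sum_{U\in S}f_U:\ |b|\le1,\ |S|\le s,\ 1\le|U|\le d,\ f_U\in\mathcal B_U\Big\}.$$

Distinct components are orthogonal in $L_2$. We take $S$ to index the nonzero components. The additive model is $d=1$, where we write $f_j$ for $f_{\{j\}}$. Other radii follow by rescaling $y$.

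Throughout, $1\le s\le p-d+1$ and, for a fixed $\eta\in(0,1)$,

$$(s+\sigma^2)\log(np)\le n^{1-\eta}.\tag{2.2}$$

All statements are for $n\ge n_0$. The constants $n_0,c,C$, and those implicit in $\asymp$, depend only on $m,d,\eta$ and the exponent $\alpha$ below.

A *design* is a fixed or random array $(x_{ij})\in[0,1]^{n\times p}$ chosen without reference to $f$ or the errors. The *uniform design* has independent uniform entries. For $\alpha>0$, a design is *$\alpha$-separated* if

$$P\Big(\min_{i\ne i'}|x_{ij}-x_{i'j}|\le n^{-\alpha}\Big)\le\frac18\quad\text{for every }j.$$

The uniform design and the usual Latin hypercube designs are 3-separated.

For a given design and independent $N(0,\sigma^2)$ errors, let

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F_d(s)}\mathrm E\|\hat f-f\|^2 .$$

Let $R_n^0$ be the corresponding risk when a set of $s$ components containing $S$ is revealed, maximized over that set. We call an estimator *uniformly np-oracle* if its maximal risk is $O(R_n^0)$ and, uniformly in $f$, it sets all uninformative components to zero with probability tending to one.

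## 3. A Multistage Proposal

When one component is estimated, the errors in the others act as noise. We therefore refit residuals on fresh batches of data, so that each round faces less noise than the last. For $T$ rounds, take disjoint batches of sizes

$$n_t=\Big\lfloor\frac{n}{2(T-t+1)^2}\Big\rfloor,\qquad t=1,\dots,T.\tag{3.1}$$

Residual correction with fresh samples comes from Monte Carlo approximation (Wasilkowski and Woźniakowski (2007), Krieg (2019)). For additive models we calibrate selection with artificial predictors, an idea used by Linkletter et al. (2006) and Wu, Boos, and Stefanski (2007).

### 3.1. Additive models

Set $T=\lceil2m\log_2n\rceil$. Start with $\hat f=0$ and an empty active set $\mathcal A$. In round $t$, put $N=n_t$ and compute the residuals $z_i=y_i-\hat f(\boldsymbol x_i)$ on batch $t$. For a column $\boldsymbol u\in[0,1]^N$, define

$$G(g;\boldsymbol u)=\frac1N\sum_{i=1}^N\Big\{2z_ig(u_i)-\frac12g(u_i)^2\Big\}-\frac12\|g\|^2,$$

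and call $\max_{g\in\mathcal B}G(g;\boldsymbol u)$ the *score* of $\boldsymbol u$. Holding the residuals fixed, do the following.

1. Generate $np$ artificial columns of independent uniforms, and find their largest score.
2. Add to $\mathcal A$ every predictor whose column has a strictly larger score.
3. For $j\in\mathcal A$, replace $\hat f_j$ by the maximizer of $G(g-\hat f_j;\boldsymbol x_{\cdot j})$ over $g\in\mathcal B$.
4. Add the mean residual to $\hat b$, and truncate the result to $[-1,1]$.

The maximizers exist and are unique, since $\mathcal B$ is convex and compact in the supremum norm and $G$ is strictly concave. Neither $\sigma$ nor $s$ is used.

### 3.2. Models with interactions

Let $\phi_1,\phi_2,\dots$ be a basis of $\mathcal H$ that is orthonormal in $L_2$ and orthogonal in $\mathcal H$. Write $\|\phi_l\|_{\mathcal H}=w_l^m$, so that $w_l\ge1$. For $\boldsymbol l\in\mathbb N^U$, put $\phi_{\boldsymbol l}=\prod_{j\in U}\phi_{l_j}(x_j)$ and $w_{\boldsymbol l}=\prod_{j\in U}w_{l_j}$. Let $V_U(k)$ be the span of the $\phi_{\boldsymbol l}$ with $w_{\boldsymbol l}\le k$. The intercept is treated as the component $U=\emptyset$.

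We use the following result of Lugosi and Mendelson (2019), in the polynomial-time form of Hopkins (2020). Given $x\ge1$ and $N\ge Cx$ i.i.d. vectors with mean $\mu$ and covariance $\Sigma$, one can compute $\hat\mu$ such that, with probability at least $1-e^{-x}$,

$$|\hat\mu-\mu|^2\le C\{\operatorname{tr}\Sigma+x\lambda_{\max}(\Sigma)\}/N.\tag{3.2}$$

Take $e^{-x}=n^{-2m-1}(p+1)^{-2d}$ and start with $\hat f=0$. In round $t$, put $k_t=2^t$ and compute the residuals on batch $t$. Then do the following for every $|U|\le d$.

1. Estimate the mean of $(z_i\phi_{\boldsymbol l}(\boldsymbol x_i))_{w_{\boldsymbol l}\le k_t}$ as in (3.2). Add the function with these coefficients to $\hat f_U$, and call the result $\tilde f_U$.
2. If $\|\tilde f_U\|\le k_t^{-m}$, set $\hat f_U=0$. Otherwise, let $\hat f_U$ be the $L_2$ projection of $\tilde f_U$ onto $\mathcal B_U\cap V_U(k_t)$.

The number of rounds is given in Theorem 3.

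## 4. Theoretical Properties

Put $\Lambda=(\log n)^{d-1}$ and

$$\rho_0=\Big(\frac{\sigma^2\Lambda}{n}\Big)^{2m/(2m+1)}+\Big(\frac{s\Lambda}{n}\Big)^{2m},\qquad
\rho=\rho_0+\frac{\sigma^2\log p}{n}+\Big(\frac{s_d\log p}{n\log n}\Big)^{2m},$$

where $s_1=1$ and $s_d=s$ for $d\ge2$. When $d=1$, $s\rho$ is (1.2). Condition (2.2) gives $\sigma^2(\log n)/n\le C\rho_0$. Hence $\rho$ and $\rho_0$ have the same order when $p$ is bounded by a fixed power of $n$.

**Theorem 1.** (Convergence Rate and Selection) *Let $d=1$ and let the design be uniform. Suppose the errors are independent of each other and of the design, with $\mathrm Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. For every $f\in\mathcal F_1(s)$, the estimator of Section 3.1 satisfies*

$$\mathrm E\max_j\|\hat f_j-f_j\|^2\le C\rho,\qquad \mathrm E\|\hat f-f\|^2\le Cs\rho.$$

*For $\hat S=\{j:\hat f_j\ne0\}$,*

$$P(\hat S\not\subset S)\le\frac Tn,\qquad P(S\not\subset\hat S)\le\frac{C\rho}{\min_{j\in S}\|f_j\|^2}.$$

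**Theorem 2.** (Lower Bounds for General Designs) *Let $d\ge1$. For every design and every $\sigma\ge0$, $R_n^0\ge cs\rho_0$. Moreover, $R_n\ge cs\rho$ in each of the following cases:*

(i) *the design is arbitrary and $\sigma\ge n^{-\alpha}$;*

(ii) *the design is $\alpha$-separated and $\sigma\ge0$.*

**Corollary 1.** (Minimax Rate) *For the additive model and the uniform design, $R_n\asymp s\rho$ and $R_n^0\asymp s\rho_0$, uniformly over (2.2).*

**Corollary 2.** (Nonparametric Oracle Property) *For the additive model and the uniform design, a uniformly np-oracle estimator exists if and only if*

$$\frac{\sigma^2\log p}{n}+\Big(\frac{\log p}{n\log n}\Big)^{2m}=O(\rho_0).\tag{4.1}$$

*When one exists, the estimator of Section 3.1 is one. For $\sigma=0$, (4.1) is equivalent to $\log p=O(s\log n)$.*

**Remark 1.** Removing the noise can destroy the oracle property. Take $m=2$, $s$ fixed, and $\log p\asymp n^{1/5}$. At $\sigma=1$, both risks have order $n^{-4/5}$. At $\sigma=0$, the oracle attains $n^{-4}$, whereas the minimax rate is $n^{-16/5}(\log n)^{-4}$.

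**Remark 2.** For additive models, Theorems 1 and 2 show that uniform random sampling is rate optimal among all designs chosen in advance, provided $\sigma\ge n^{-\alpha}$. Latin hypercube sampling cannot improve the rate even at $\sigma=0$.

We turn next to interactions.

**Theorem 3.** (Interactions) *Let $d\ge2$ and let the design be uniform. Suppose the errors are i.i.d. and independent of the design, with mean zero and variance at most $\sigma^2$. Put*

$$\bar\rho=\rho_0+\frac{\sigma^2\log p}{n}+\Big(\frac{s\log p}{n}\Big)^{2m}.$$

*Let $T$ be the largest integer with $2^{-2mT}\ge C_0\bar\rho$, where $C_0$ is a sufficiently large constant. Then the estimator of Section 3.2 has risk at most $Cs\bar\rho$ on $\mathcal F_d(s)$, and it selects no uninformative component with probability at least $1-n^{-2m}$. In particular, it is uniformly np-oracle if $\log p=O(\log n)$.*

**Remark 3.** At $\sigma=0$ and $d\ge2$, the oracle property holds if $\log p=O((\log n)^{d-1})$. By Theorem 2 it fails if $\log p/(\log n)^d\to\infty$. In contrast to the additive case, a larger $s$ does not extend the range. The reason is that many interactions can share a predictor and hide in the same narrow strip.

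Finally, the last term of (1.2) is a cost of choosing the design in advance.

**Theorem 4.** (Sequential Designs) *Let $d=1$ and $\sigma=0$. There is a randomized sequential procedure that evaluates $f$ at most $n$ times and has risk at most $Cs(s/n)^{2m}$ on $\mathcal F_1(s)$, for every $p$ allowed by (2.2).*

## 5. Computation

With a Lagrange multiplier $\lambda$, step 3 of Section 3.1 minimizes

$$\frac1N\sum_{i=1}^N\{2z_i+\hat f_j(x_{ij})-g(x_{ij})\}^2+\|g-\hat f_j\|^2+\lambda\|g\|_{\mathcal H}^2 .$$

This is a univariate kernel ridge problem for the squared norm $\|g\|^2+\lambda\|g\|_{\mathcal H}^2$, combined with a scalar search for $\lambda$. Scores are computed in the same way. As in the adaptive COSSO, each component receives its own amount of smoothing. The procedure needs $O(np\log n)$ such fits and no search over subsets. The procedure of Section 3.2 needs $O(p^d\log n)$ mean estimates and ellipsoid projections.

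## 6. Conclusions and Further Work

Under (2.2), the minimax rate of the sparse additive model and the range of the np-oracle property are now known up to constants, down to $\sigma=0$. Several questions remain. For interactions with superpolynomial $p$, the last terms of $\rho$ and $\bar\rho$ differ by $(\log n)^{2m}$. Our upper bounds assume independent inputs and a known smoothness and radius, and Theorem 3 also uses $s$ and $\sigma$. We have not treated $s\log p$ of order $n$ or larger, or studied the procedures numerically.

## A. Appendix

Write $L=\log(np)$. Replacing $\log p$ by $L$ changes $\rho$ and $\bar\rho$ by at most constant factors.

### A.1. A moment inequality

For $k\ge1$, give $\mathcal H$ the norm $\|g\|_*^2=\|g\|^2+k^{-2m}\|g\|_{\mathcal H}^2$, and let $K_u$ represent evaluation at $u$. By (2.1), $\|K_u\|_*^2\le Ck$. If $u$ is uniform, then $\mathrm EK_u=0$.

The factor $\log\omega$ below produces the $\log n$ in (1.2). A similar gain from Poisson tails occurs in feature hashing (Freksen, Kamma, and Larsen (2018)).

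**Lemma 1.** *Let $q\ge2$ and $\omega>1$.*

(i) *If the $\xi_i$ are independent and centered, with $|\xi_i|\le a$ and $\sum\mathrm E\xi_i^2\le V$, then*

$$\Big\|\sum\xi_i\Big\|_{L_q}\le(\omega qV)^{1/2}+\frac{aq}{\log\omega}.$$

(ii) *Let $\boldsymbol v\in\mathbb R^N$ be fixed, let the $u_i$ be independent uniforms, and put $Z=\sup_{\|g\|_*\le1}|N^{-1}\sum v_ig(u_i)|$. Then $\|Z^2\|_{L_q}\le CW(\boldsymbol v)$, where*

$$W(\boldsymbol v)=\frac{k+\omega q}{N^2}\sum v_i^2+\frac{kq^2\max_i v_i^2}{N^2\log^2\omega}.$$

**Proof.** (i) Let $\xi=\sum\xi_i$. For $\lambda>0$, $\mathrm Ee^{\pm\lambda\xi}\le\exp(V\lambda^2e^{\lambda a}/2)$. This is at most $e^{q/2}$ for $\lambda=\min\{(\log\omega)/a,(q/(\omega V))^{1/2}\}$. Since $|t|^q\le(q/(e\lambda))^qe^{\lambda|t|}$, we get $\|\xi\|_{L_q}\le2^{1/q}e^{-1/2}q/\lambda\le q/\lambda$.

(ii) For $E\subset\{1,\dots,N\}$, let $X_E=\sum_{i\in E}v_iK_{u_i}$. Put $Y=NZ=\|X_{\{1,\dots,N\}}\|_*$. Averaging over all subsets $E$,

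$$Y^2=\sum v_i^2\|K_{u_i}\|_*^2+4\operatorname{ave}_E\langle X_E,X_{E^c}\rangle_* .$$

Condition on $g=X_{E^c}$. The inner product is then $\sum_{i\in E}v_ig(u_i)$. By (i) and (2.1), its conditional $L_q$ norm is at most $\beta\|g\|_*$, where

$$\beta=\Big(\omega q\sum v_i^2\Big)^{1/2}+\frac{Ck^{1/2}q\max_i|v_i|}{\log\omega}.$$

Jensen's inequality gives $\mathrm E\|X_{E^c}\|_*^q\le\mathrm EY^q$. Thus

$$\|Y^2\|_{L_q}\le Ck\sum v_i^2+4\beta\|Y^2\|_{L_q}^{1/2},$$

and so $\|Y^2\|_{L_q}\le2Ck\sum v_i^2+16\beta^2$. ∎

### A.2. Convergence rate

At the start of a round, write $r=f-\hat f=r_0+\sum_jr_j$, where $r_0$ is constant. Let $D=\max\{r_0^2,\max_j\|r_j\|^2\}$, and let $D^+$ be its value after the round. Always $\|r_j\|_{\mathcal H}\le2$ and $D\le4$. Put

$$\rho(N)=\Big(\frac{\sigma^2}N\Big)^{2m/(2m+1)}+\frac{\sigma^2L}N+\Big(\frac sN\Big)^{2m}+\Big(\frac{L}{N\log n}\Big)^{2m}.$$

**Lemma 2.** *Suppose a round has batch size $n^{1-\eta/2}\le N\le n$ and starts with $|\mathcal A\setminus S|\le2m$. Conditionally on the earlier rounds,*

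$$\mathrm ED^+\le D/2+C\rho(N).$$

**Proof.** Let $\theta\le1/5$ be a positive constant, to be chosen last. Until then, $C$ does not depend on $\theta$. Define $\delta>0$ and $k$ by

$$\delta^2=D+\theta^{-2m-1}\rho(N),\qquad k^{-2m}=\theta\delta^2,$$

and set $\omega=n^{\eta/4}$. By (2.2), $\rho(N)\to0$ uniformly, so $\delta^2\le5$ and $k\ge1$ for large $n$. The four terms of $\rho(N)$, together with $\omega sL/N\le n^{-\eta/4}$, give

$$\frac{\sigma^2k}N\le\theta\delta^2,\quad\frac{\sigma^2L}N\le\theta\delta^2,\quad\frac{sk}N\le\theta,\quad\frac{kL}{N\log n}\le\theta,\quad\frac{\omega sL}N\le\theta.\tag{A.1}$$

At most $s+2m$ of the $r_j$, $j\ge1$, are nonzero. By (2.1), $\|r_j\|_\infty^2\le Ck\delta^2$.

*Step 1: a deterministic bound.* Let $j$ range over the genuine and artificial columns, with $r_j=0$ for an artificial column. Write $P_N$ for the batch average and $P$ for the integral, evaluating univariate functions on column $j$. Put $v_i^{(j)}=r(\boldsymbol x_i)-r_j(x_{ij})$. The vector $\boldsymbol v^{(j)}$ is independent of column $j$. Define

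$$Z_{1j}=\sup_{g\neq0}\frac{|P_N(\varepsilon g)|}{(\|g\|_*^2+P_Ng^2)^{1/2}},\quad Z_{2j}=\sup_{\|g\|_*\le1}|P_N(v^{(j)}g)|,\quad Z_{3j}=\sup_{\|g\|_*\le1}|(P_N-P)(r_jg)|,$$

and let $Z=\max_j(Z_{1j}+Z_{2j}+Z_{3j})$. On column $j$,

$$G(g)=\Psi(g)+(P_N+P)(r_jg-g^2/2),$$

where $\Psi(g)=2P_N\{(\varepsilon+v^{(j)})g\}+(P_N-P)(r_jg)$. Put $X(g)^2=(P_N+P)g^2+4\theta\delta^2$. If $\|g\|_{\mathcal H}\le2$, then $|\Psi(g)|\le2ZX(g)$. This has three consequences.

First, on an artificial column, $G(g)\le2ZX(g)-X(g)^2/2+2\theta\delta^2$ for $g\in\mathcal B$. Every artificial score is therefore at most $2Z^2+2\theta\delta^2$.

Second, suppose $j\in S$ remains outside $\mathcal A$. Then $r_j=f_j$, and

$$2Z^2+2\theta\delta^2\ge G(f_j)\ge X(f_j)^2/2-2ZX(f_j)-2\theta\delta^2.$$

Hence $\|f_j\|^2\le24Z^2+16\theta\delta^2$.

Third, suppose $j$ is updated, and let $e$ be the new $\hat f_j$ minus $f_j$. The first-order condition in the feasible direction $-e$ gives $(P_N+P)e^2\le\Psi(e)\le2ZX(e)$. Hence $\|e\|^2\le4Z^2+8\theta\delta^2$.

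All other components have zero error. The new intercept has mean squared error at most $C(\sigma^2+s\delta^2)/N\le C\theta\delta^2$. Therefore

$$\mathrm ED^+\le24\,\mathrm EZ^2+C\theta\delta^2.\tag{A.2}$$

*Step 2: the terms $Z_{1j}$ and $Z_{3j}$.* Let $\Gamma$ be $N^{-1}$ times the Gram matrix of the $K_{x_{ij}}$, and put $Q=\Gamma(I+\Gamma)^{-1}$. Then $Z_{1j}^2=\boldsymbol\varepsilon'Q\boldsymbol\varepsilon/N$, with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le Ck$. For such $Q$, the inequality of Hsu, Kakade, and Zhang (2012) gives

$$P\{\boldsymbol\varepsilon'Q\boldsymbol\varepsilon>\sigma^2(2\operatorname{tr}Q+3x)\}\le e^{-x}.$$

A union bound over the $(n+1)p$ columns yields $\mathrm E\max_jZ_{1j}^2\le C\sigma^2(k+L)/N\le C\theta\delta^2$.

Next, $Z_{3j}$ is the norm of the centered average of the vectors $r_j(x_{ij})K_{x_{ij}}$. Thus

$$\mathrm E\max_jZ_{3j}^2\le\frac{Ck}N\sum_j\|r_j\|^2\le C\theta\delta^2.$$

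*Step 3: the term $Z_{2j}$.* Apply Lemma 1(ii) with $q=L$, conditionally on $\boldsymbol v^{(j)}$. The ratio $Z_{2j}^2/W(\boldsymbol v^{(j)})$, with $0/0=0$, has $L_q$ norm at most $C$. There are at most $e^{2q}$ columns, so the maximum of these ratios has $L_2$ norm at most $C$. By Cauchy–Schwarz,

$$\mathrm E\max_jZ_{2j}^2\le C\Big\|\max_jW(\boldsymbol v^{(j)})\Big\|_{L_2}.\tag{A.3}$$

Let $H=r^2+\sum_{j\ge1}r_j^2$, so that $(v^{(j)})^2\le2H$ for all $j$. Independence of the coordinates gives $PH\le Cs\delta^2$ and $PH^2\le C(s^2+sk)\delta^4$. By (A.1),

$$\|P_NH\|_{L_2}^2\le(PH)^2+PH^2/N\le Cs^2\delta^4.$$

Also, $\max_{i,j}|v_i^{(j)}|\le\max_i|r(\boldsymbol x_i)|+Ck^{1/2}\delta$. Apply Lemma 1(i) to $\sum_jr_j(x_{ij})$ with moment order $4\log n$. Taking the maximum over $i$ costs only a constant factor at this order, so

$$\Big\|\max_{i,j}(v_i^{(j)})^2\Big\|_{L_2}\le C\delta^2(k+\omega s\log n).$$

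Substituting in (A.3) and using (A.1),

$$\mathrm E\max_jZ_{2j}^2\le C\delta^2\Big\{\frac{sk}N+\frac{\omega sL}N+\Big(\frac{kL}{N\log n}\Big)^2+\frac{kL}{N\log n}\cdot\frac{\omega sL}N\Big\}\le C\theta\delta^2.$$

Now (A.2) gives $\mathrm ED^+\le C\theta\delta^2$. Choose $\theta$ with $C\theta\le1/2$. ∎

**Proof of Theorem 1.** Condition on the earlier rounds and the current residuals. The columns outside $S\cup\mathcal A$ and the artificial columns are then i.i.d. If at least $a$ of the former are admitted, the $a$ highest scores in this pool all belong to genuine columns. Breaking ties at random, this has probability at most $\{p/(p+np)\}^a\le n^{-a}$.

Let $F$ be the total number of false admissions. There are at most $T^a$ ways to distribute $a$ admissions over the rounds, so

$$P(F\ge a)\le(T/n)^a.\tag{A.4}$$

Taking $a=1$ bounds $P(\hat S\not\subset S)$.

Let $D_t$ be the value of $D$ after round $t$, and let $E_t$ be the event that at most $2m$ false admissions have occurred by then. For large $n$, every $n_t\ge n^{1-\eta/2}$. Since $E_t\subset E_{t-1}$, Lemma 2 gives

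$$\mathrm E(D_t1_{E_t})\le\tfrac12\mathrm E(D_{t-1}1_{E_{t-1}})+C\rho(n_t).$$

By (3.1), $\rho(n_t)\le C(T-t+1)^{4m}\rho$. Also $D_0\le1$ and $2^{-T}\le n^{-2m}\le\rho$. Hence

$$\mathrm E(D_T1_{E_T})\le2^{-T}+C\rho\sum_{i\ge0}2^{-i}(i+1)^{4m}\le C\rho.$$

We have $D_T\le4$ and $\|\hat f-f\|^2\le(1+s+F)D_T$, while (A.4) gives $\mathrm E\{(1+F)1_{F>2m}\}\le Cn^{-2m}$. Both risk bounds follow. Finally, $S\not\subset\hat S$ implies $D_T\ge\min_{j\in S}\|f_j\|^2$, and Markov's inequality gives the last claim. ∎

### A.3. Lower bounds and the oracle property

**Proof of Theorem 2.** All priors below are independent of the design.

*Step 1: the oracle risk.* Fix $s$ sets $U$ of size $d$. Put $k=C_1\rho_0^{-1/(2m)}$ with $C_1\ge1$, so that $k\ge n^c$ by (2.2). For each $U$, take the functions

$$\prod_{j\in U}\sqrt2\cos(2\pi l_jx_j),\qquad l_j\ge1,\quad\prod_{j\in U} l_j\le k.$$

Their number $K$ is at least $ck\Lambda$. They are orthonormal in $L_2$ and orthogonal in $\mathcal H_U$, where their norms are at most $(2\pi)^{dm}k^m$. Give all $sK$ coefficients independent $N(0,\tau^2)$ priors, with $\tau^2=(2\pi)^{-2dm}k^{-2m}/(2K)$.

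For $C_1$ large, either $sK\ge2n$ or $n\tau^2\le\sigma^2$, according as the second or the first term of $\rho_0$ is larger. Let $\Phi$ be the $n\times sK$ evaluation matrix. Each eigenvalue $\mu$ of $\Phi'\Phi$ contributes the posterior variance $\tau^2\sigma^2/(\sigma^2+\tau^2\mu)$, read as $\tau^2$ if $\mu=0$.

If $sK\ge2n$, at least half of the eigenvalues vanish. In any case their mean is at most $2^dn$, so at least half are at most $2^{d+1}n$. Under either alternative, the Bayes risk is therefore at least $csK\tau^2\ge cs\rho_0$.

The prior leaves the parameter set with probability at most $sP(\chi_K^2>2K)\le se^{-K/8}$, which is smaller than every power of $n$. We may assume $\|\hat f\|^2\le s+1$, by projection. Cauchy–Schwarz then shows that this event contributes negligibly. Hence $R_n\ge R_n^0\ge cs\rho_0$.

*Step 2: reduction to selection.* If $p\le n^3$, then $\rho\le C\rho_0$ and we are done. Otherwise, form $s$ disjoint groups of $M=\lfloor(p-1)/s\rfloor\ge p^{1/2}$ predictors from $\{2,\dots,p\}$. For $s'\le s$, consider

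$$f=\sum_{a=1}^{s'}\psi_{a,J_a},$$

where the $J_a$ are independent and uniform on their groups. The $\psi_{a,j}$ are orthogonal with squared norm $\delta^2$. They may depend on an independent variable $\nu$, which is revealed to the estimator.

Let $\hat J_a$ maximize $\langle\hat f,\psi_{a,j}\rangle$ over group $a$. Each error $\hat J_a\ne J_a$ contributes at least $\delta^2/2$ to $\|\hat f-f\|^2$. Let $\mathcal I$ be the mutual information between $(J_a)$ and $\boldsymbol y$, given the design and $\nu$. By independence, the informations for the individual $J_a$ sum to at most $\mathcal I$. Fano's inequality thus gives

$$\sum_aP(\hat J_a\ne J_a)\ge s'-\frac{\mathcal I+s'\log2}{\log M}\ge\frac{s'}2\quad\text{if }\mathcal I\le\frac{s'\log M}4.\tag{A.5}$$

*Step 3: the term $\sigma^2(\log p)/n$.* For $\sigma>0$, take $s'=s$ and $\psi_{a,j}=\delta\nu_a\sqrt2\cos(2\pi x_j)$, with independent random signs $\nu_a$. Then

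$$\mathcal I\le\sum_i\frac{\mathrm Ef(\boldsymbol x_i)^2}{2\sigma^2}\le\frac{ns\delta^2}{\sigma^2}.$$

Choose $\delta^2=\sigma^2(\log M)/(4n)$. By (2.2), $f\in\mathcal F_d(s)$ for large $n$. Now (A.5) gives $R_n\ge cs\sigma^2(\log p)/n$.

*Step 4: the last term, in case* (i). Fix a smooth $\beta$ with compact support in $(0,1)$, $\int\beta=0$, and $\|\beta\|_{\mathcal H}=1/2$. Put

$$k=\Big\lceil\frac{C_2n\log n}{s_d\log p}\Big\rceil,\qquad\beta_\nu(x)=k^{1/2-m}\beta(kx-\nu),$$

with $\nu$ uniform on $\{0,\dots,k-1\}$. Then $\|\beta_\nu\|_{\mathcal H}=1/2$ and $\|\beta_\nu\|^2=k^{-2m}\|\beta\|^2$.

If $d=1$ or $s=1$, take $s'=s$ and $\psi_{a,j}=\beta_\nu(x_j)$. Otherwise take $s'=s-1$ and $\psi_{a,j}=\beta_\nu(x_1)\beta(x_j)$. In both constructions $\delta^2\asymp k^{-2m}$ and $|f|\le Cs$. Averaging over $\nu$ shows that, whatever the design,

$$P\{f(\boldsymbol x_i)\ne0\}\le\gamma:=\frac{s}{s_dk}.$$

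For large $n$, $n^{-2}\le\gamma\le1$.

We now use an entropy bound of the kind applied to sparse measurement matrices by Wang, Wainwright, and Ramchandran (2010). With $\mathsf h$ denoting differential entropy, $\mathcal I\le\sum_i\{\mathsf h(y_i)-\mathsf h(\varepsilon_i)\}$. The indicator of $f(\boldsymbol x_i)\ne0$ has entropy at most $\gamma\log(e/\gamma)$. Conditioning on it and using the Gaussian maximum entropy bound gives

$$\mathcal I\le n\Big\{\gamma\log\frac e\gamma+\frac\gamma2\log\Big(1+\frac{Cs^2}{\sigma^2}\Big)\Big\}\le Cn\gamma\log n\le\frac{Cs\log p}{C_2}.$$

For $C_2$ large, (A.5) applies. Thus $R_n\ge csk^{-2m}\ge cs\{s_d\log p/(n\log n)\}^{2m}$.

*Step 5: the last term, in case* (ii). We add to $f$ a tiny smooth function that imitates noise. Let $0\le\chi\le1$ be smooth, supported in $(0,1)$, and equal to one on $[n^{-2},1-n^{-2}]$, with $|\chi^{(v)}|\le Cn^{2v}$ for $v\le m$. Put $Q=\lceil n^\alpha\rceil$, $\tau=n^{-(\alpha+2)m-1}$, and

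$$h(x)=\tau\sum_{l=0}^Q\zeta_l\,\chi(Qx+\Upsilon-l),$$

where the $\zeta_l$ are standard normal and $\Upsilon$ is uniform on $[0,1]$, all independent.

Add $h(x_{J_1})$ to $f$ in the first construction of Step 4, and $h(x_1)$ in the second. Assign $\int h$ to the intercept. The squared Sobolev norm of $h$ has expectation at most $C\tau^2(Qn^2)^{2m}\le Cn^{-2}$. Hence $f+h\in\mathcal F_d(s)$ with probability $1-o(1)$.

With probability at least $7/8-2/n$, the $n$ arguments of $h$ lie on distinct plateaus. This event does not involve the $\zeta_l$, and on it the $n$ values of $h$ are independent $N(0,\tau^2)$. The joint law of the data, $\nu$, and $(J_a)$ is therefore within $1/8+2/n$, in total variation, of that in Step 4 with error variance $\sigma^2+\tau^2$.

Step 4 applies at that variance, since $\tau$ is a fixed power of $n$. The expected number of errors $\hat J_a\ne J_a$, counted only when $f+h\in\mathcal F_d(s)$, is thus at least $s'/4$. Finally,

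$$\|\hat f-f-h\|^2\ge\tfrac12\|\hat f-f\|^2-\|h\|^2,\qquad\mathrm E\|h\|^2\le\tau^2=o(\delta^2).$$

The bound of Step 4 follows. Taking the largest of the three lower bounds completes the proof. ∎

**Proof of Corollaries 1 and 2.** Theorems 1 and 2 give $R_n\asymp s\rho$ and $R_n^0\ge cs\rho_0$. Theorem 1 applied to the $s$ revealed predictors gives $R_n^0\le Cs\rho_0$. Hence $R_n=O(R_n^0)$ exactly when (4.1) holds, and Theorem 1 supplies the selection property. At $\sigma=0$, $\rho_0=(s/n)^{2m}$. ∎

### A.4. Interactions

**Lemma 3.** *Let $|U|\le d$ and $k\ge1$.*

(i) $\sum_{w_{\boldsymbol l}\le k}\phi_{\boldsymbol l}(\boldsymbol x)^2\le Ck(1+\log k)^{d-1}$.

(ii) *If $g=\sum g_{\boldsymbol l}\phi_{\boldsymbol l}\in\mathcal H_U$, then $\|g\|_{L_4}^2\le C\sum w_{\boldsymbol l}^{1/2}g_{\boldsymbol l}^2$.*

(iii) *If $r_U\in\mathcal H_U$, then $\|\sum_{|U|\le d}r_U\|_{L_4}^2\le C\sum_U\|r_U\|_{L_4}^2$.*

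**Proof.** (i) By (2.1), $\|g\|_\infty^2\le Ck\|g\|^2$ on the span of $\{\phi_l:w_l\le k\}$. Thus $\sum_{w_l\le k}\phi_l^2\le Ck$. Multiply these bounds over a dyadic box $2^{a_j}\le w_{l_j}<2^{a_j+1}$, and sum over the boxes with $\sum_j a_j\le\log_2k$.

(ii) Suppose first that $|U|=1$. Let $g_{[a]}$ be the part of $g$ with $2^a\le w_l<2^{a+1}$, and put $b_a=2^{a/4}\|g_{[a]}\|$. For $a_1\le\dots\le a_4$, bounding the first two factors in the supremum norm gives

$$\int\prod_{i=1}^4|g_{[a_i]}|\le C\,2^{-(a_3-a_1)/4}\,2^{-(a_4-a_2)/4}\prod_{i=1}^4b_{a_i}.$$

Hence $\|g\|_{L_4}^2\le C\sum_{a,a'}2^{-|a-a'|/4}b_ab_{a'}\le C\sum_ab_a^2$, as required.

For larger $U$, write $g=\sum_l\phi_l(x_j)h_l$, where $h_l$ does not involve $x_j$. The univariate bound and Minkowski's inequality give $\|g\|_{L_4}^2\le C\sum_lw_l^{1/2}\|h_l\|_{L_4}^2$. Now use induction on $|U|$.

(iii) For martingale differences $\Delta_j$, the Burkholder and Minkowski inequalities give $\|\sum\Delta_j\|_{L_4}^2\le C\sum\|\Delta_j\|_{L_4}^2$. Separate the term $U=\emptyset$, and group the others by the largest element $j$ of $U$. The groups are martingale differences. Once $x_j$ is placed in the initial $\sigma$-field, each group is a sum of the same kind of order at most $d-1$. Repeating this $d$ times proves the claim. ∎

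**Proof of Theorem 3.** By (2.2), $1\le T\le\log_2n$ and every batch is large enough for (3.2). With probability at least $1-T(p+1)^de^{-x}$, all applications of (3.2) succeed, each conditionally on the earlier rounds. On this event we show by induction that, after round $t$, uninformative components are zero and

$$\|\hat f_U-f_U\|\le3k_t^{-m}\quad\text{for all }U.$$

This holds at $t=0$.

Assume it holds after round $t-1$, and write $k=k_t$ and $r=f-\hat f$. There are at most $s+1$ nonzero $r_U$, each with $\|r_U\|\le Ck^{-m}$ and $\|r_U\|_{\mathcal H_U}\le2$. Since $w^{1/2}\le k^{1/2}+k^{1/2-2m}w^{2m}$, Lemma 3 gives

$$\|r\|^2\le Csk^{-2m},\qquad\|r\|_{L_4}^2\le Csk^{1/2-2m}.$$

It also gives $\|g\|_{L_4}^2\le Ck^{1/2}\|g\|^2$ on $V_U(k)$. The covariance matrix in (3.2) therefore satisfies

$$\operatorname{tr}\Sigma\le Ck\Lambda(\sigma^2+sk^{-2m}),$$

$$\lambda_{\max}(\Sigma)\le\sigma^2+\sup_{g\in V_U(k),\,\|g\|=1}\int r^2g^2\le\sigma^2+Csk^{1-2m}.$$

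Let $\Pi$ be the projection onto $V_U(k)$. The mean being estimated is the coefficient vector of $\Pi r_U$, and $\hat f_U\in V_U(k)$. Since $x\le CL$,

$$k^{2m}\|\tilde f_U-\Pi f_U\|^2\le\frac C{n_t}\big\{\sigma^2\Lambda k^{2m+1}+\sigma^2Lk^{2m}+s(\Lambda+L)k\big\}.$$

The expression in braces is at most $2^{t-T}$ times its value at $k_T$, while $n_t\ge n/\{4(T-t+1)^2\}$. By the choice of $T$, the right side is at most one when $C_0$ is large.

If $f_U=0$, the component is thus set to zero. In general, $\|f_U-\Pi f_U\|\le k^{-m}$ and $\Pi f_U\in\mathcal B_U\cap V_U(k)$. The new error is at most $3k^{-m}$ if the component is set to zero, and at most $2k^{-m}$ if it is projected. This completes the induction.

On the good event the loss is at most $9(s+1)k_T^{-2m}\le Cs\bar\rho$. The loss never exceeds $4(p+1)^d$, so the complement contributes at most $4Tn^{-2m-1}$ to the risk. If $\log p=O(\log n)$, then $\bar\rho=O(\rho_0)$, and Theorem 2 gives the last claim. ∎

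### A.5. Sequential designs

**Proof of Theorem 4.** We screen by bisection, in the spirit of Bettonvil and Kleijnen (1997). Start with $\mathcal A=\emptyset$ and perform $N=\lfloor n/8\rfloor$ trials. In each trial, draw a uniform $\boldsymbol x$, and obtain $\boldsymbol x'$ by redrawing the coordinates outside $\mathcal A$. If $f(\boldsymbol x)\ne f(\boldsymbol x')$, bisect the path that changes these coordinates one at a time. With at most $\lceil\log_2p\rceil$ evaluations, this finds a member of $S\setminus\mathcal A$, which we add to $\mathcal A$. By (2.2), screening uses at most $n/2$ evaluations.

For $j\in S$, let $1-\pi_j$ be the largest measure of a level set of $f_j$. We claim that $\|f_j\|\le\pi_j^m$. This is clear if $\pi_j=1$. Otherwise, subtract the value of $f_j$ on that level set to obtain $g$. The functions $g,g',\dots,g^{(m)}$ vanish almost everywhere on the set. Hence, for $v<m$,

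$$\|g^{(v)}\|\le\pi_j^{1/2}\|g^{(v)}\|_\infty\le\pi_j^{1/2}\int|g^{(v+1)}|\le\pi_j\|g^{(v+1)}\|.$$

Since $\|f_j\|\le\|g\|$, the claim follows.

While $j\notin\mathcal A$, each trial finds a difference with conditional probability at least $\pi_j$. At most $s$ trials can do so. Thus $j$ is missed with probability at most $P\{\mathrm{Bin}(N,\pi_j)\le s\}$, which is at most $e^{-N\pi_j/8}$ if $\pi_j\ge2s/N$. It follows that

$$\mathrm E\sum_{j\in S\setminus\mathcal A}\|f_j\|^2\le Cs(s/n)^{2m}.\tag{A.6}$$

Freeze the coordinates outside $\mathcal A$ at an independent uniform point. This gives $f^\circ=b^\circ+\sum_{j\in\mathcal A}f_j$, and $\mathrm E\|f^\circ-f\|^2$ is twice the left side of (A.6). Average $\lfloor n/4\rfloor$ uniform evaluations of $f^\circ$ to obtain $\bar b$. Hoeffding's inequality gives $P(|\bar b-b^\circ|>1)\le2e^{-cn/s}$.

Finally, apply the estimator of Section 3.1 to $f^\circ-\bar b$, using the predictors in $\mathcal A$ and $\lfloor n/4\rfloor$ new evaluations, and add $\bar b$ back. If $\mathcal A$ is empty, return $\bar b$. When $|\bar b-b^\circ|\le1$, Theorem 1, with $\eta/2$ in place of $\eta$, bounds the risk for $f^\circ$ by $Cs(s/n)^{2m}$. Otherwise the loss is at most $Cs^2$, which contributes negligibly by (2.2). ∎
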